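# Scalable Aggregation for Vertical Federated Learning over Cloud-RAN: Approximate Capacity and Fronthaul Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertical federated learning requires a sum over all participating devices in every round. Over-the-air computation promises to deliver this sum in a time that does not grow with the number of devices. We study the largest rate at which a cloud radio access network with limited fronthaul can keep this promise. Arbitrary codes are allowed, provided that one blocklength serves every population of devices whose static channels lie in a given bounded open set. When every link is at or above the noise level, we show that this *scalable capacity* equals the value of an explicit linear program to within $O(\log(NMQ))$ bits. Here $N$ is the number of edge servers, $M$ is the number of antennas per server, and $4^Q$ bounds the signal-to-noise ratios. Even with arbitrarily weak links, a fraction $2-\sqrt2$ of the cut-set bound is achievable up to a gap of the same order, and this fraction is best possible. Finally, we give a two-server network with $K$ devices that loses $\frac16\log K-O(1)$ bits at every blocklength, for $K$ up to the order of its weaker signal-to-noise ratio.

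**Index Terms:** Vertical federated learning, cloud radio access network, over-the-air computation, computation capacity.

## I. Introduction

In vertical federated learning (FL), each device holds some of the features of every sample, and a prediction is formed from the sum of all local outputs. No device can be dropped, so the uplink must serve a large and widely spread population at once. Over-the-air computation (AirComp) suits this task because the channel performs the addition.

Shi *et al.* [1] combined AirComp with a cloud radio access network (Cloud-RAN), in which edge servers reach a central server through finite fronthaul links; see also [2]. They asked how limited fronthaul affects learning, and analyzed one scheme based on channel inversion, quantization and linear combining. At a fixed quantization noise, the fronthaul rate of that scheme grows logarithmically with the number of devices. Their analysis does not say what the best scheme can achieve.

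Information theory gives a partial answer. Following Körner and Marton [3], Nazer and Gastpar [4] showed that a single-antenna receiver can decode a modulo sum within half a bit of its weakest link, for any number of devices. Zhan *et al.* [5] and Jeon *et al.* [6] obtained approximate optimality results for classes of networks built from Gaussian multiple-access channels. These do not cover a device heard by several edge servers with unrelated gains. A single message can be relayed within a gain-independent gap of the cut-set bound [7]. Modulo operations at the edge servers were used in [8], [9] to recover individual messages. Recently, Dong *et al.* [10] found the degrees of freedom of AirComp with two transmitters and two receivers. To our knowledge, no matching bounds were known for aggregation from many devices over a Cloud-RAN with limited fronthaul.

In this paper, we give such bounds. The main contributions are as follows.

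- We characterize the scalable capacity by a linear program, up to a gap that is doubly logarithmic in the signal-to-noise ratio (SNR), when no link is below the noise level (Theorem 1). The converse applies to arbitrary nonlinear codes. The same program optimizes the fronthaul allocation.
- We show that the worst-case ratio of the scalable capacity to the cut-set bound is $2-\sqrt2$, up to lower-order terms (Theorem 2). This needs no lower bound on the link gains.
- We show that a loss growing with the number of devices remains when the blocklength may depend on the population (Theorem 3).

Several ideas have precedents. That many players force a protocol for sums to be nearly linear is known in communication complexity [11]. Our converse uses a filtration of Harder–Narasimhan type [12]. The outer code combines nested linear codes with multicoding, as in [13]. The counting argument in Appendix B follows the spirit of inverse Littlewood–Offord theory [14].

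Section II introduces the model, and Section III states the capacity result. Section IV treats system optimization, Section V evaluates examples, and Section VI concludes. The main proofs are in the appendices.

Logarithms are to base 2, and $x^+=\max\{x,0\}$. Rates are in bits per real channel dimension. Constants in $O(\cdot)$ are absolute unless stated otherwise. We write $H(\cdot)$ for entropy and $\mathsf h(\cdot)$ for differential entropy.

## II. System Model

### A. Aggregation in Vertical Federated Learning

In each round of [1], the central server needs the sum of the local predictions for every sample. In fixed-point form, these are sums of integers with a known range, which are determined by their residues. We therefore model a round as follows. Device $k$ holds a message $s_k$ in a finite abelian group $\Gamma$ chosen by the designer, and the central server must recover $S=\sum_k s_k$. We study this uplink task only.

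### B. Cloud Radio Access Network

There are $N$ edge servers with $M$ antennas each. A single-antenna device has a static channel $h=(h_1,\dots,h_N)\in(\mathbb C^M)^N$. A block of $L/2$ complex slots is identified with $\mathbb R^L$. Edge server $n$ receives
$$y_n=\sum_{k=1}^K\mathbf H_n(h^k)x_k+z_n\in\mathcal Y_n\cong\mathbb R^{ML},\qquad \mathbf H_n(h)x=h_n\otimes x,$$
where $\|x_k\|^2\le L$ and the $z_n$ are independent standard Gaussian vectors. Put $\mathcal Y=\bigoplus_n\mathcal Y_n$ and $\mathbf H=\sum_n\mathbf H_n$. The strength of link $n$ is $a_n(h)=(\log\|h_n\|)^+$.

A code consists of encoders $x_k:\Gamma\to\mathbb R^L$, measurable fronthaul maps $f_n:\mathcal Y_n\to\{0,1\}^{\lfloor LC_n\rfloor}$, and a decoder for $S$. All of them may depend on all channels. The rate is $L^{-1}\log|\Gamma|$, and the error probability is taken over independent uniform messages.

**Assumption 1 (Coverage set).** The channels lie in a nonempty bounded open set $\mathcal H$. We fix an integer $Q\ge2$ with $a_n(h)\le Q$ on $\mathcal H$.

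**Definition 1.** A rate $R$ is *scalable* if, for every $\epsilon>0$, there is an $L$ such that every finite population with channels in $\mathcal H$ has a code of length $L$, rate at least $R$ and error probability at most $\epsilon$. The *scalable capacity* $C_\infty$ is the supremum of such rates.

Our benchmark is
$$\bar C=\inf_{h\in\mathcal H}\ \min_{\mathcal S\subseteq\{1,\dots,N\}}\Big[\sum_{n\in\mathcal S}C_n+\max_{n\notin\mathcal S}a_n(h)\Big],$$
where an empty maximum is zero. It is within $\frac12\log(N+1)$ of the cut-set bound for the worst device transmitting alone.

## III. Capacity Analysis

### A. Modulo Transceiver

We first describe a family of schemes. A *design* uses sub-blocks of $D\ge4$ real dimensions, with $D$ even. It has $J$ *streams* and $d\le\min\{D,J\}$ *coordinates*. Stream $e$ has an edge server $n(e)$, a level $r_e$ and a vector $m_e\in\mathbb Z^d$. Coordinate $i$ has a level $\bar r_i$. Levels lie in $\{0,\dots,Q\}$, and for some $A\ge1$,
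$$\sum_{e:\,n(e)=n}r_e\le DC_n,\qquad |m_{ie}|\le A\,2^{r_e-\bar r_i}.$$

For each stream, the edge server reduces a linear measurement modulo 1 and sends $r_e$ bits of it. The central server adds these numbers with the weights $m_e$. Each device chooses its input so that its contribution lies exactly on a grid, so errors do not accumulate over devices.

**Lemma 1.** *Let Assumption 1 hold. Fix a design, a number $b\ge0$, and a prime $p$ with $\max_i2^{\bar r_i}\le p\le2^{Q+1}$. Let $\mathcal R(h)$ be the set of $v\in\mathbb F_p^d$ such that*
$$v/p\equiv\sum_e2^{-r_e}u_em_e\pmod 1\quad\text{for some reals }|u_e|\le\lfloor2^b\|h_{n(e)}\|\rfloor .$$
*Then*
$$C_\infty\ge\frac1D\Big[\sum_i\bar r_i+\min_{h\in\mathcal H}\log\frac{|\mathcal R(h)|}{p^d}\Big]-b-O(\log(ADJMQ)).$$

*Proof.* See Appendix A. ∎

### B. Capacity Result

Let $\nu_{n,r}$ count the streams of level $r$ at edge server $n$, and let $\rho_r$ count the coordinates of level $r$, both per channel dimension. Call $(\rho,\nu)$ *feasible* if
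$$0\le\nu_{n,r}\le1,\qquad\sum_{r}r\,\nu_{n,r}\le C_n,\qquad0\le\rho_r\le\sum_n\nu_{n,r},\qquad\sum_r\rho_r\le1.\tag{1}$$
For thresholds $Q\ge\sigma_0\ge\dots\ge\sigma_Q\ge0$, define
$$\Phi(a,\sigma)=\sum_{r=0}^Q\Big[\rho_r\min\{r,\sigma_r\}+\sum_{n=1}^N\nu_{n,r}\big(\min\{r,a_n\}-\sigma_r\big)^+\Big],$$
and let
$$R^\circ=\max_{(\rho,\nu)\text{ feasible}}\ \inf_{h\in\mathcal H}\ \min_\sigma\ \Phi(a(h),\sigma).\tag{2}$$

**Assumption 2 (Link floor).** For some $b\ge0$, we have $\|h_n\|\ge2^{-b}$ for all $h\in\mathcal H$ and all $n$. The case $b=0$ means that every link is at or above the noise level.

**Theorem 1 (Scalable capacity).** *Under Assumption 1,*
$$C_\infty\le R^\circ+O(\log 2N).$$
*Under Assumptions 1 and 2,*
$$C_\infty\ge R^\circ-b-O(\log(NMQ)).$$

*Proof.* See Appendix B for the lower bound and Appendix C for the upper bound. ∎

**Remark 1.** Each $\sigma$ describes a cut through the binary digits of the signals. At level $r$, the lowest $\sigma_r$ digits are counted at the central server. Higher digits are counted at the edge servers, where a device can move only the lowest $a_n$ digits. The constraint $\sum_r\rho_r\le1$ is the cost of scalability: a device must spend one input dimension on each coordinate that it aligns.

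**Remark 2.** In the achieving scheme, each device needs only its own channel, and the servers need no knowledge of the population beyond $\mathcal H$. The converse allows global channel knowledge. Such knowledge is therefore worth at most the gap in Theorem 1.

## IV. System Optimization

### A. Fronthaul Allocation

Problem (2) is linear in $(\rho,\nu,C_1,\dots,C_N)$. The total fronthaul constraint of [1] is handled by making the $C_n$ variables with $\sum_nC_n\le C$. Moreover,
$$\Phi(\lfloor a\rfloor,\sigma)\ge\Phi(a,\min\{\sigma+1,Q\})-1,\qquad\Phi(a,\lceil\sigma\rceil)\le\Phi(a,\sigma)+1.\tag{3}$$
Restricting to integer $a$ and $\sigma$ thus gives a finite linear program within one bit of (2). For each $a$, a minimizing $\sigma$ is found by dynamic programming over $r$. The ellipsoid method then solves the program in time polynomial in $N$, $Q$, the number of profiles $\lfloor a(h)\rfloor$ and the input precision.

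For a single cluster of devices, the solution is time division.

**Corollary 1.** *Let $\mathcal H=\{h:\alpha_n<\log\|h_n\|<\alpha_n+1\text{ for all }n\}$ with positive integers $\alpha_n$. Then*
$$R^\circ=\max\Big\{\sum_n\tau_n\alpha_n:\ 0\le\tau_n\le C_n/\alpha_n,\ \sum_n\tau_n\le1\Big\}.$$

*Proof.* The choice $\nu_{n,\alpha_n}=\tau_n$ and $\rho_r=\sum_n\nu_{n,r}$ gives $\Phi\ge\sum_n\tau_n\alpha_n$. Conversely, letting $a\to\alpha$ with $\sigma\equiv\mu$ gives $R^\circ\le\mu+\sum_nC_n(1-\mu/\alpha_n)^+$. The minimum over $\mu$ is the dual of the stated program. ∎

### B. The Price of Scalability

**Theorem 2.** *Under Assumption 1,*
$$C_\infty\ge(2-\sqrt2)\,\bar C-O(\log(NMQ)).$$
*Conversely, for all integers $N\ge1$ and $c\ge2$, there is a network with $C_n=c$ and $\bar C=Nc-1$ for which*
$$C_\infty\le(2-\sqrt2+1/N)\,Nc+O(\log2N).$$
*This upper bound persists under any reallocation of the total fronthaul $Nc$.*

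*Proof.* See Appendix D. ∎

The converse in Theorem 1 uses compactness and does not say how many devices are needed to cause the loss. The next result is quantitative and places no restriction on the blocklength.

**Theorem 3.** *Let $N=2$, $M=1$, $g\ge2$ and $C_1=C_2=\log g$. Let $m+1$ devices have channel $(g^2,g)$ and $m$ devices have channel $(g^2,-g)$, where $1\le m\le g^2$. These channels give $\bar C=2\log g$. Every rate achievable with vanishing error probability satisfies*
$$R\le2\log g-\tfrac16\log m+O(1).$$

*Proof.* See Appendix E. ∎

## V. Numerical Examples

The following values come from Corollary 1 and Theorems 1 and 2. In each case $C_n=c$, and the limits are as $N\to\infty$.

| Link strengths | $R^\circ/\bar C$ |
|---|---|
| One cluster, $(2c,c)$ | $3/4$ |
| One cluster, $(c,2c,\dots,Nc)$ | $\to1-1/e\approx0.632$ |
| All permutations of $(c,2c,\dots,Nc)$ | $\to2-\sqrt2\approx0.586$ |

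In the last network, a fixed schedule that uses one edge server per slot gives some device an average link strength of at most $(N+1)c/2$. Its limiting ratio is at most $1/2$, so time division is not optimal in general.

## VI. Conclusion

We approximated the scalable capacity of a Cloud-RAN with no link below the noise level by a linear program. For general coverage sets, the worst-case fraction of the cut-set bound that survives is $2-\sqrt2$. The capacity with links far below the noise level remains open, as does the exact tradeoff for a fixed number of devices. Our codes come from existence arguments, and efficient constructions would be useful.

## Appendix A: Proof of Lemma 1

Use $T$ sub-blocks. Put $\tau=1/(2D^{3/2}(Q+1))$ and $\kappa=2^b\sqrt J/\tau$. In each sub-block, draw independent standard Gaussian combiners $g_e\in\mathbb R^{MD}$. Stream $e$ carries $2^{-r_e}\kappa\langle g_e,y_{n(e)}\rangle\bmod1$, rounded to a multiple of $2^{-r_e}$. The central server forms the sum with weights $m_e$ and rounds it to $p^{-1}\mathbb Z^d$ modulo 1.

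*1) Alignment.* A device uses $d$ of its $D$ dimensions. Write $h_n=\|h_n\|\bar h_n$ with unit vectors $\bar h_n$. An input $x\in\mathbb R^d$ contributes $\kappa WGx$, where $W$ has columns $2^{-r_e}\|h_{n(e)}\|m_e$ and $(Gx)_e=\langle g_e,\bar h_{n(e)}\otimes x\rangle$.

Choose a $d\times J$ matrix $V$ with orthonormal rows and $W=WV^{\mathsf T}V$. Each $v\in\mathcal R(h)$ has $v/p\equiv Wu$ for some $\|u\|_\infty\le2^b$. If the smallest singular value satisfies $s_{\min}(VG)>\tau$, the input $x=\kappa^{-1}(VG)^{-1}Vu$ produces this point and has $\|x\|\le1$.

The matrix $VG$ is standard Gaussian. If $s_{\min}\le\tau$, some column is within $\sqrt d\,\tau$ of the span of the others. This has probability at most $d^{3/2}\tau\le1/(2(Q+1))$.

The pairs $(V,\bar h)$ range over a compact set. By continuity, finitely many neighborhoods cover it such that, for each, $s_{\min}>\tau$ holds throughout the neighborhood with probability above $Q/(Q+1)$. For large $T$, we can therefore fix the combiners so that each neighborhood has at least $TQ/(Q+1)$ good sub-blocks and $\sum\|g_e\|^2\le2TJMD$.

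A device stays silent in its other sub-blocks. It can then produce every point of a set $\mathcal X\subseteq\mathbb F_p^{dT}$ with
$$\log|\mathcal X|\ge T\log|\mathcal R(h)|-TD,$$
because $\log|\mathcal R(h)|\le D(Q+1)$. The number of different sets $\mathcal X$ is bounded independently of $T$.

*2) Noise.* The central server obtains $\sum_kv_k+w$. By Cauchy–Schwarz, the sum of $|\langle g_e,z_{n(e)}\rangle|$ over streams and sub-blocks is at most $2TJMD$ with probability tending to one. This event does not involve the devices. On it, $w$ has an integer representative with
$$\sum_{i,j}2^{\bar r_i}|w_{ij}|/p\le dT\Theta,\qquad\Theta=2A\kappa JMD+AJ+1.$$
Let $\mathcal N\subseteq\mathbb F_p^{dT}$ be the set of differences of two such vectors. Summing the weight $\exp(-\sum_{i,j}2^{\bar r_i}|w_{ij}|/(p\Theta))$ over all integer vectors gives
$$|\mathcal N|\le\prod_i(3e^2p\Theta\,2^{-\bar r_i})^T.$$

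*3) Outer code.* Take the least $k_2$ with $p^{k_2}\ge T|\mathcal N|$ and the largest $k$ with $p^k\le\min|\mathcal X|/T$. We may assume $k>k_2$, since otherwise the claimed bound is trivial. Let $\Psi=(\Psi_1,\Psi_2)$ be a uniformly random linear map to $\mathbb F_p^{k-k_2}\times\mathbb F_p^{k_2}$.

Except with probability $1/T$, the kernel of $\Psi_2$ contains no nonzero point of $\mathcal N$. For a given $\mathcal X$, the collision probability of $\Psi$ on $\mathcal X$ is at least $p^{-k}$ and has mean at most $(1+1/T)p^{-k}$. Except with probability $1/T$, it is below $2p^{-k}$. Then $\Psi(\mathcal X)$ contains more than half of $\mathbb F_p^k$, so $\Psi(\mathcal X+\mathcal X)=\mathbb F_p^k$. For large $T$, fix a $\Psi$ with all these properties.

Each device produces a point of $\mathcal X+\mathcal X$ that $\Psi$ maps to $(s,0)$, where $s$ is its message. Its energy per sub-block is at most $4\le D$. The central server applies $\Psi_2$ to identify $w$, subtracts $w$, and applies $\Psi_1$ to obtain $S$. The rate $(k-k_2)\log p/(DT)$ gives the lemma as $T\to\infty$. ∎

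## Appendix B: Proof of the Lower Bound in Theorem 1

We use a special case of Kesten's inequality [15]. If an integer random variable has largest atom $q\le1/2$, then a sum of $k$ independent copies has largest atom $O(q/\sqrt k)$.

*1) The design.* Take an optimal $(\rho,\nu)$ and $D=2NQ^3$. Give edge server $n$ exactly $\lfloor D\nu_{n,r}\rfloor$ streams of level $r$. Among the streams of level $r$, designate $\min\{\lfloor D\rho_r\rfloor,\sum_n\lfloor D\nu_{n,r}\rfloor\}$ as *pivots*. This rounding changes $\Phi$ by $O(1)$, and below $\Phi$ refers to the rounded values. If there is no pivot, $\sigma\equiv Q$ shows that $R^\circ=O(1)$, and we are done.

The coordinates are the pivots, with $\bar r_i=r_i$, and the vector of a pivot is the corresponding unit vector. Let $\zeta$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For the other streams, choose all entries independently: $m_{ie}$ is a sum of $4^{r_e-r_i}$ independent copies of $\zeta$ if $r_i\le r_e$, and is zero otherwise. By Chebyshev's inequality, $A=2J$ is admissible with probability at least $7/8$. Note that $J\le N(Q+1)D$. Fix a prime $p\in[2^Q,2^{Q+1}]$.

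*2) Reduction to counting.* Let $\alpha=\lfloor a(h)\rfloor$ and $\beta_e=(r_e-\alpha_{n(e)})^+$. Define
$$Z(\alpha)=\#\{\chi\in\mathbb Z^d:|\langle m_e,\chi\rangle|\le2^{\beta_e}\text{ for all }e\}.$$
We claim that
$$\log(|\mathcal R(h)|/p^d)\ge-\log Z(\alpha)-O(D\log D).\tag{4}$$

Let $W$ have columns $2^{\alpha_{n(e)}-r_e}m_e$; it has rank $d$. Let $u$ be Gaussian with covariance $I/(8J)$, and let $f$ be the density of $Wu\bmod1$. Parseval's identity gives
$$\|f\|_2^2=\sum_\chi e^{-\pi^2\|W^{\mathsf T}\chi\|^2/(2J)}\le Z(\alpha)\,(O(J))^d.$$
For the inequality, divide the image of $W^{\mathsf T}$ into cubes of diameter 1. By taking differences, each cube contains at most $Z(\alpha)$ points $W^{\mathsf T}\chi$.

Since $\Pr(\|u\|\le\frac12)\ge\frac12$, the set $\{Wu:\|u\|\le\frac12\}\bmod1$ has volume at least $1/(4\|f\|_2^2)$. Some translate of the grid $p^{-1}\mathbb Z^d$ has at least this fraction of its points in the set. Subtracting one such point from all of them gives points of $\mathcal R(h)$, because Assumption 2 implies $2^{\alpha_n}\le\lfloor2^b\|h_n\|\rfloor$. This proves (4).

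*3) The probability that a given $\chi$ is counted.* The pivots force $|\chi_i|\le2^{\beta_i}\le2^{r_i}$. Fix such a $\chi$. Let $X_r$ have the law that $\langle m_e,\chi\rangle$ would have for a non-pivot of level $r$. Its characteristic function is nonnegative, so its largest atom is at zero. Put $\ell_r=\lfloor-\log\Pr(X_r=0)\rfloor$. Then:

- $\ell_r>0$ exactly when $\chi$ has a nonzero entry of level at most $r$;
- $\ell_r\le r+O(\log D)$, because $X_r$ has variance at most $D4^r$;
- if $r'<r$ and $\ell_{r'}>0$, then $\ell_r\ge\ell_{r'}+r-r'-c_0$ for an absolute constant $c_0\ge0$.

The last statement is Kesten's inequality, since $X_r$ is a sum of $4^{r-r'}$ independent copies of $X_{r'}$ and a further independent term.

Let $\sigma_r$ be the number
$$c_0+2+\min\{r'-\ell_{r'}:r'\le r,\ \ell_{r'}>0\}$$
clipped to $[0,Q]$, with $\min\emptyset=\infty$. This sequence is nonincreasing. The three facts show that $\lambda_r=(r-\sigma_r)^+$ satisfies
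$$\ell_r-O(\log D)\le\lambda_r\le(\ell_r-2)^+.$$
Hence the non-pivot constraints hold independently, each with probability at most
$$\min\{1,3\cdot2^{\beta_e-\ell_{r_e}}\}\le2^{-(\lambda_{r_e}-\beta_e)^+}.\tag{5}$$

*4) The number of $\chi$ with a given sequence $\ell$.* Reveal the entries in order of level. For an entry $\chi_i$ of level $r$, let $X'$ be the part of $X_r$ contributed by earlier entries. Call $\chi_i$ *popular* if $\Pr(X'=\chi_i)\ge\frac12\Pr(X'=0)$. Since $\Pr(X'=0)>2^{-\ell_r-1}$, there are at most $2^{\ell_r+2}$ popular values.

An unpopular entry gives $\Pr(X'+\zeta\chi_i=0)<\frac34\Pr(X'=0)$, and no entry increases the atom at zero. So level $r$ has at most $3(\ell_r+1)$ unpopular entries. The positions and values of all unpopular entries take $D+O(Q^2(Q+\log D))$ bits to describe. The number of $\chi$ with the given $\ell$ is therefore at most
$$2^{\sum_i\min\{\lambda_{r_i},\beta_i\}+O(D\log D)}.\tag{6}$$

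*5) Conclusion.* There are $2^{O(D)}$ sequences $\ell$. We have $\min\{\lambda,\beta\}=\lambda-(\lambda-\beta)^+$, as well as
$$\lambda_r=r-\min\{r,\sigma_r\},\qquad(\lambda_{r_e}-\beta_e)^+=(\min\{r_e,\alpha_{n(e)}\}-\sigma_{r_e})^+.$$
Combining (5) and (6) gives
$$\log\mathbb E Z(\alpha)\le\sum_ir_i-D\min_\sigma\Phi(\alpha,\sigma)+O(D\log D).$$
By Markov's inequality and a union bound over the $(Q+1)^N$ profiles, one admissible design satisfies the same bound on $\log Z(\alpha)$ for every $\alpha$. Now (3), (4) and Lemma 1 finish the proof. ∎

## Appendix C: Proof of the Upper Bound in Theorem 1

Let $R$ be scalable. Fix $\epsilon<1/2$ and the corresponding $L$. Choose a dense sequence in $\mathcal H$ and a code for each of its initial segments. Since $S$ is uniform, $|\Gamma|\le2^{1+L\sum_nC_n}$. We may thus pass to a subsequence on which $\Gamma$ and the decoder $\psi$ are fixed.

### 1) The limiting receiver

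Write the noise as $z'+z''$, with independent parts of variance $1/2$. Let $\bar y_n$ be the noiseless received signal. Given the messages, let $\phi_n(y)$ be the law of $f_n(\bar y_n+y+z_n'')$. The map $\phi_n$ is 1-Lipschitz in total variation. Such maps form a compact metrizable space $\Omega_n$ under locally uniform convergence.

The *state* $\omega=(S,\phi_1,\dots,\phi_N)$ lies in $\Omega=\Gamma\times\prod_n\Omega_n$. The group $\Gamma\times\mathcal Y$ acts continuously on $\Omega$ by
$$\tau_{s,v}\,\omega=\big(S+s,\ \phi_1(\cdot+v_1),\dots,\phi_N(\cdot+v_N)\big).$$
Pass to a subsequence along which the law of $\omega$ converges weakly to some $\mu$. Let $\tilde\mu$ be the law of $\tau_{0,z'}\omega$ for $\omega\sim\mu$.

A state generates a fronthaul output $\hat y=(\hat y_1,\dots,\hat y_N)$ with law $\prod_n\phi_n(0)$. The error probability is the expectation of a bounded continuous function of $\omega$. Hence $\Pr(\psi(\hat y)\ne S)\le\epsilon$ under $\tilde\mu$.

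Let $\mathcal G$ be the closed subgroup of $\Gamma\times\mathcal Y$ that preserves $\mu$. It also preserves $\tilde\mu$. Its identity component is a subspace $\mathcal L\subseteq\mathcal Y$, and $\mathcal G/\mathcal L$ is countable.

**Lemma 2.** *For every $h\in\mathcal H$, there is a map $x_h:\Gamma\to\mathbb R^L$ with $\|x_h(s)\|\le2\sqrt L$ and $(s,\mathbf H(h)x_h(s))\in\mathcal G$ for all $s$.*

*Proof.* Codebooks form a compact set. For each $\ell$, every sufficiently late code therefore has $\ell$ devices whose channels are within $\ell^{-2}$ of $h$ and whose codebooks are within $\ell^{-2}$ of one codebook $x^\ell$. Giving these devices exactly $h$ and $x^\ell$ moves $\bar y$ by an amount tending to zero, so the limit $\mu$ is unchanged.

Fix $s\ne0$. Condition on which of these devices have a message in $\{0,s\}$, and on all other messages. The number sending $s$ is binomial with parameter $1/2$, and its number of trials tends to infinity in probability. Adding one to it changes its law by $o(1)$ in total variation. On the state, this acts as the shift by $(s,\mathbf H(h)(x^\ell(s)-x^\ell(0)))$. Take a limit point $x$ of the $x^\ell$ and set $x_h(s)=x(s)-x(0)$. ∎

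### 2) The dimension constraint

Let $P$ be the orthogonal projection onto $\mathcal L^\perp$. Let $\mathbb K$ be the field of real rational functions of the real coordinates of $h$. Regard $B_n=P\mathbf H_n$ and $B=\sum_nB_n$ as matrices over $\mathbb K$, and put
$$X=\{x\in\mathbb K^L:B_nx\in\operatorname{im}B\text{ for all }n\}.$$
Outside a proper algebraic set of channels, evaluation at $h$ preserves dimensions and commutes with any fixed finite list of linear-algebra operations. We write $X(h)$ for the evaluated subspace.

**Lemma 3.** *For almost every $h\in\mathcal H$, we have $x_h(s)\in X(h)$ for all $s$.*

*Proof.* Let $k_0$ be the rank of $B$ over $\mathbb K$. By Lemma 2, all vectors $B(h)x_h(s)$ lie in one countable set. For each $w$ in this set, the algebraic set $\{h':\operatorname{rank}[B(h'),w]\le k_0\}$ is either null or the whole space. Take $h$ outside all the null sets, with $\operatorname{rank}B(h)=k_0$. For $x=x_h(s)$ and $w=B(h)x$, the rank bound then holds at every $h'$.

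Obtain $h'$ from $h$ by multiplying $h_n$ by $1+t$. Then $B(h')x-w=tB_n(h)x$, so $\operatorname{rank}[B(h'),B_n(h)x]\le k_0$ for $t\ne0$. Letting $t\to0$ gives $B_n(h)x\in\operatorname{im}B(h)$. ∎

### 3) Two entropy inequalities

For a subspace $U\subseteq\mathcal Y$, let $\mathcal I_U$ be the $\sigma$-field of Borel subsets of $\Omega$ invariant under shifts in $U$. For $U\subseteq\mathcal Y_n$, let $\mathcal I_U^n$ consist of those that depend only on $\phi_n$. With the state distributed as $\tilde\mu$, define
$$\gamma_n(U)=H(\hat y_n\mid\mathcal I_U^n).$$
This is nondecreasing in $U$ and lies in $[0,\lfloor LC_n\rfloor]$.

We use the mean ergodic theorem in the following form. Let $U\subseteq\mathcal L$, let $\xi$ be standard Gaussian on $U$, and let $\varphi$ be bounded and Borel. Then
$$\mathbb E_\xi\,\varphi(\tau_{0,\lambda\xi}\,\cdot)\to\mathbb E[\varphi\mid\mathcal I_U]\quad\text{in }L^2(\tilde\mu)\text{ as }\lambda\to\infty.\tag{7}$$
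Indeed, in the spectral representation the average multiplies by $e^{-\lambda^2\|\theta\|^2/2}$. The upper limit along an almost surely convergent subsequence is a strictly $U$-invariant version of the limit.

**Lemma 4.** *Let $U=\bigoplus_nU_n$ with subspaces $U_n\subseteq\mathcal Y_n$. Let $\Pi$ be the orthogonal projection onto $(\mathcal L+U)^\perp$, and let $S'$ be uniform on $\Gamma$. For every $h\in\mathcal H$,*
$$(1-\epsilon)LR-1\le I\big(S';\Pi(\mathbf H(h)x_h(S')+z')\big)+\Big[\sum_n\gamma_n(U_n)-H(\hat y\mid\mathcal I_{\mathcal L\cap U})\Big].\tag{8}$$

*Proof.* Take $\omega\sim\mu$, $S'$, $z'$ and a standard Gaussian $\xi$ on $\mathcal L$, all independent. Put $v=\mathbf H(h)x_h(S')+\lambda\xi+z'$, and generate $\hat y$ from the state $\tau_{S',v}\,\omega$. By Lemma 2, this state has law $\tilde\mu$. So $(\hat y,\omega)$ determines $S'$ with error probability at most $\epsilon$. If $v^\perp$ is the projection of $v$ onto $U^\perp$, Fano's inequality gives
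$$(1-\epsilon)LR-1\le I(S';v^\perp)+H(\hat y\mid\omega,v^\perp)-H(\hat y\mid\omega,v^\perp,S').$$

Let $\lambda\to\infty$. The noise in $(\mathcal L+U)\cap U^\perp$ diverges, so the first term tends to the mutual information in (8). The pair $(\omega,v^\perp)$ determines every $\mathcal I^n_{U_n}$-event of the shifted state, so the second term is at most $\sum_n\gamma_n(U_n)$.

In the last entropy, condition further on $z'$ and on the component of $\xi$ orthogonal to $\mathcal L\cap U$. The law of $\hat y$ is then a Gaussian average over $\mathcal L\cap U$, started from a state of law $\tilde\mu$. By (7), its mean entropy tends to $H(\hat y\mid\mathcal I_{\mathcal L\cap U})$. ∎

Let $\mathrm{pr}_n$ denote the projection onto $\mathcal Y_n$.

**Lemma 5.** *If $\mathcal L'\subseteq\mathcal L''\subseteq\mathcal L$ and $\mathrm{pr}_n\mathcal L'\subseteq U\subseteq\mathcal Y_n$ are subspaces, then*
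$$H(\hat y\mid\mathcal I_{\mathcal L''})-H(\hat y\mid\mathcal I_{\mathcal L'})\ge\gamma_n(U+\mathrm{pr}_n\mathcal L'')-\gamma_n(U).$$

*Proof.* Put $\mathcal A=\mathcal I^n_U$, $\mathcal B=\mathcal I_{\mathcal L''}$ and $\mathcal C=\mathcal I^n_{U+\mathrm{pr}_n\mathcal L''}$. Both $\mathcal A$ and $\mathcal B$ contain $\mathcal C$ and are contained in $\mathcal I_{\mathcal L'}$. Averaging over shifts preserves $\mathcal A$-measurability. By (7), $\mathbb E[\varphi\mid\mathcal B]$ therefore has a $\mathcal C$-measurable version for every bounded $\mathcal A$-measurable $\varphi$. So $\mathcal A$ and $\mathcal B$ are independent given $\mathcal C$. The left side is at least
$$I(\hat y_n;\mathcal A\mid\mathcal B)=I(\hat y_n,\mathcal B;\mathcal A\mid\mathcal C)\ge I(\hat y_n;\mathcal A\mid\mathcal C),$$
which is the right side. ∎

### 4) Extracting a feasible allocation

For a $\mathbb K$-subspace $F\subseteq X$, let $\langle F\rangle_n$ be the smallest real subspace of $\mathcal Y_n$ whose $\mathbb K$-span contains $\mathbf H_nF$. Write $\gamma_n[F]=\gamma_n(\langle F\rangle_n)$, and let $\delta=1/(2NQ)$.

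Set $F_{n,-1}=0$. For $0\le r<Q$, choose $F_{n,r}$ to minimize $\gamma_n[F]-(r+1)\dim F$ to within $\delta$ over $F_{n,r-1}\subseteq F\subseteq X$. Set $F_{n,Q}=X$. By construction,
$$\gamma_n[F_{n,r}]-\gamma_n[F]\le(r+1)\dim(F_{n,r}/F)+\delta\quad\text{if }F_{n,r-1}\subseteq F\subseteq F_{n,r},\ r<Q,\tag{9}$$
$$\gamma_n[F_{n,r}]-\gamma_n[F_{n,r-1}]\ge r\dim(F_{n,r}/F_{n,r-1})-\delta\quad\text{if }1\le r\le Q.\tag{10}$$

Let $V_r=\sum_nB_nF_{n,r}$, and define
$$\nu_{n,r}=\tfrac1L\dim(F_{n,r}/F_{n,r-1}),\qquad\rho_r=\tfrac1L\dim(V_r/V_{r-1}).$$
By (10), the integer $L\sum_rr\nu_{n,r}$ is at most $\lfloor LC_n\rfloor+\frac12$, and hence at most $LC_n$. Since $V_Q\subseteq\operatorname{im}B$, we have $\sum_r\rho_r\le1$. The other conditions in (1) are immediate. This allocation does not depend on $h$.

### 5) Evaluating a cut

Fix $\sigma$ and a channel $h\in\mathcal H$ outside the exceptional null sets. Only finitely many subspaces occur below as $h$ and $\sigma$ vary. Let $t$ be the largest $r\le Q-1$ with $\sigma_r\ge r$, and put $t_n=\max\{t,\lceil a_n\rceil-1\}$. We apply Lemma 4 with $U_n=\langle F_{n,t_n}\rangle_n$.

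*The bracket in (8).* Start with the zero subspace at each edge server. Go through the pairs $(r,n)$ with $r\le t_n$ in lexicographic order, each time enlarging $F_{n,r-1}$ to $F_{n,r}$. If $F_1^j,\dots,F_N^j$ are the subspaces after step $j$, put
$$W_j=\sum_nB_nF_n^j,\qquad\mathcal L_j=\mathcal L\cap\bigoplus_n\langle F_n^j\rangle_n.$$
Initially the bracket is zero, because the $\hat y_n$ are independent given the state.

At step $j=(r,n)$, let $F=\{x\in F_{n,r}:B_nx\in W_{j-1}\}$. Then $F\supseteq F_{n,r-1}$ and $\dim(F_{n,r}/F)=\dim(W_j/W_{j-1})$. For $x\in F$, there are $x_{n'}\in F_{n'}^{j-1}$ such that $P$ annihilates $\mathbf H_nx-\sum_{n'}\mathbf H_{n'}x_{n'}$. This vector lies in the $\mathbb K$-span of $\mathcal L_j$. Its $n$-th component shows that
$$\langle F\rangle_n\subseteq\langle F_{n,r-1}\rangle_n+\mathrm{pr}_n\mathcal L_j.$$
Apply Lemma 5 to $\mathcal L_{j-1}\subseteq\mathcal L_j$ and $\langle F_{n,r-1}\rangle_n$, and then use (9). The bracket grows at this step by at most
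$$\gamma_n[F_{n,r}]-\gamma_n[F]\le(r+1)\dim(W_j/W_{j-1})+\delta.\tag{11}$$

*The mutual information in (8).* Let $W$ be the final $W_j$, and relabel so that $a_1\ge\dots\ge a_N$. Let $d_n$ be the dimension that $B_nX$ adds to $W+\sum_{n'<n}B_{n'}X$. Then $\sum_nd_n\le L$.

We have $\Pi\mathbf H_n=\Pi B_n$ and $\Pi W(h)=0$. So the spaces $E_n=\sum_{n'\le n}\Pi\mathbf H_{n'}(h)X(h)$ satisfy $\dim(E_n/E_{n-1})\le d_n$. By Lemma 3, the signal in (8) lies in $E_N$. Its component in $E_n\cap E_{n-1}^\perp$ comes only from servers $n'\ge n$, so it has squared norm at most $4LN4^{a_n}$. The Gaussian capacity bound and concavity give
$$I\le\sum_{n:\,d_n>0}\frac{d_n}2\log\Big(1+\frac{8LN4^{a_n}}{d_n}\Big)\le\sum_nd_na_n+\frac L2\log(1+8N^2).\tag{12}$$

*Comparison with $\Phi$.* For each $n$, take a basis of $X$ adapted to the chain $F_{n,r}$ and apply $B_n$. This gives $L\nu_{n,r}$ vectors of level $r$. First scan those with $r\le t_n$ in the order of the steps, giving them weight $r$. Then scan the rest in order of decreasing $a_n$, giving them weight $a_n$. Keep each vector that is outside the span of its predecessors. By (8), (11) and (12),
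$$(1-\epsilon)LR\le(\text{total weight kept})+O(L\log2N).$$

For $r\le t$, exactly $L\rho_r$ vectors of level $r$ are kept, each with weight $r=\min\{r,\sigma_r\}$.

For $r>t$, we have $\sigma_r\le r$, and the weight is
$$\min\{r,a_n\}\le\sigma_r+(\min\{r,a_n\}-\sigma_r)^+.$$
For every $u>t$, at most $\dim(V_u/V_t)$ kept vectors have level in $(t,u]$. Since $\sigma$ is nonnegative and nonincreasing, summation by parts bounds the total of their terms $\sigma_r$ by $L\sum_{r>t}\rho_r\sigma_r$.

The total weight is thus at most $L\Phi(a(h),\sigma)$. By continuity, the resulting bound holds for every $h\in\mathcal H$. Hence $(1-\epsilon)R\le R^\circ+O(\log2N)$, and we let $\epsilon\to0$. ∎

## Appendix D: Proof of Theorem 2

*1) Lower bound.* We may assume $4\le\bar C\le Q$. Put $r=\lceil\bar C/\sqrt2\rceil$, so that $\bar C/2\le r\le\bar C$. Use $d=D=2NQ$ coordinates of level $r$. Give edge server $n$ exactly $\min\{D,\lfloor DC_n/r\rfloor\}$ streams of level $r$. If necessary, add zero streams of level 0 so that $J\ge D$.

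Choose a prime $q\in(J,2J]$. For the streams of level $r$, let $m_e$ be $(1,e,\dots,e^{D-1})$ reduced modulo $q$. Any $D$ or fewer of these vectors are linearly independent. Take $A=2J$, $b=0$ and a prime $p\in[2^r,2^{r+1}]$.

For a given $h$, select the $D$ streams of level $r$ with the strongest links, or all of them if there are fewer. For these streams, let $u_e$ range over the integers in $[0,\,2^{\min\{r,a_{n(e)}\}}/(AD+1)]$. The vectors $\sum_eu_em_e$ are distinct, have entries in $[0,p)$, and belong to $\mathcal R(h)$. Thus
$$\log|\mathcal R(h)|\ge\sum_{e\text{ selected}}\min\{r,a_{n(e)}\}-D\log(AD+1).$$

The cut $\mathcal S=\{n:a_n>t\}$ gives $\sum_{n\in\mathcal S}C_n\ge\bar C-t$. So at least $D\min\{1,(\bar C-t)/r\}-N$ selected streams have $a_{n(e)}>t$. Up to $O(\log(NMQ))$, Lemma 1 gives the rate
$$\int_0^r\min\Big\{1,\frac{\bar C-t}r\Big\}dt=2\bar C-r-\frac{\bar C^2}{2r}\ge(2-\sqrt2)\bar C-1.$$

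*2) Upper bound.* Let $\mathcal H$ consist of the channels with $c\varpi(n)-1<\log\|h_n\|<c\varpi(n)$ for all $n$, for some permutation $\varpi$ of $\{1,\dots,N\}$. Take $Q=Nc$. With $C_n=c$, we have $\bar C=Nc-1$.

Set $\sigma\equiv\mu=(1-1/\sqrt2)Q$ and average over $\varpi$. Since $\Pr(a_n>t)\le1-t/Q+1/N$, for $r\ge\mu$ we obtain
$$\mathbb E(\min\{r,a_n\}-\mu)^+\le\int_\mu^r\Big(1-\frac tQ\Big)dt+\frac rN=\Big(1-\frac1{\sqrt2}+\frac1N\Big)r-\frac{(r-Q/\sqrt2)^2}{2Q}.$$
For $r<\mu$, the expectation is zero. Whenever $\sum_nC_n=Q$, it follows that
$$R^\circ\le\mu+\Big(1-\frac1{\sqrt2}+\frac1N\Big)\sum_nC_n=\Big(2-\sqrt2+\frac1N\Big)Q.$$
Theorem 1 completes the proof. ∎

## Appendix E: Proof of Theorem 3

Consider a code of rate $R$ whose error probability is so small that the Fano terms are $O(L)$. Put $\Delta=2\log g-R$ and $[u]_j=\lfloor g^ju\rfloor$. We use the standard bound $H(\lfloor u\rfloor)\le L\log(1+s)+O(L)$ for $\mathbb E\|u\|^2\le Ls^2$.

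Form $m$ pairs of devices of opposite type, leaving one device with message $s_0$ and input $x_0$. In a pair, let the inputs be $x,x'$ and the messages $s,s'$. Given all other messages, the edge servers observe $g^2(x+x')+z_1$ and $g(x-x')+z_2$. Fractional parts carry only $O(L)$ bits through unit noise. Fano's inequality therefore gives
$$H(s+s'\mid[x+x']_2,[x-x']_1)=O(L),\qquad H(s\mid[x]_2)=O(L),$$
where for the second bound we also reveal $s'$.

Let $G=([x]_1,[x']_1,[x+x']_2,s+s')$. In the chain rule, each of the first three entries costs at most $L\log g+O(L)$ bits, and the last costs $O(L)$. On the other hand, $G$ and $[x-x']_2$ determine $(s,s')$ up to $O(L)$ bits. Hence
$$H([x-x']_2\mid G)\ge2LR-3L\log g-O(L)=L(\log g-2\Delta)-O(L).$$

Put $w=g(x-x')$, and let $z$ be standard Gaussian. The vector $gw+z$ determines $[x-x']_2$ up to $O(L)$ bits. Since $m\le g^2$,
$$\mathsf h(w+z/\sqrt m\mid G)\ge\mathsf h(w+z/g\mid G)\ge-2L\Delta-O(L).$$

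Let $\mathbf G$ collect the variables $G$ of all pairs. The pairs remain independent given $\mathbf G$, and $y_2=gx_0+\sum_{\text{pairs}}w+z_2$. The entropy power inequality gives
$$\mathsf h(y_2\mid s_0,\mathbf G)\ge\tfrac L2\log m-2L\Delta-O(L).$$
Given $\mathbf G$, each $w$ has total variance $O(L)$, so $\mathsf h(y_2\mid\mathbf G)\le L\log g+O(L)$.

Finally, $S$ and $\mathbf G$ determine $s_0$. Fano's inequality gives $LR\le LC_1+I(s_0;y_2\mid\mathbf G)+O(L)$, so
$$R\le2\log g-\tfrac12\log m+2\Delta+O(1).$$
This says that $3\Delta\ge\frac12\log m-O(1)$. ∎

## References

[1] Y. Shi, S. Xia, Y. Zhou, Y. Mao, C. Jiang, and M. Tao, "Vertical federated learning over Cloud-RAN: Convergence analysis and system optimization," arXiv:2305.06279, 2023.

[2] L. Xing, Y. Zhou, and Y. Shi, "Over-the-air computation via cloud radio access networks," arXiv:2106.11649, 2021.

[3] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

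[4] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] J. Zhan, S. Y. Park, M. Gastpar, and A. Sahai, "Linear function computation in networks: Duality and constant gap results," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[6] S.-W. Jeon, C.-Y. Wang, and M. Gastpar, "Computation over Gaussian networks with orthogonal components," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] S.-N. Hong and G. Caire, "Compute-and-forward strategies for cooperative distributed antenna systems," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] I. El Bakoury and B. Nazer, "Integer-forcing architectures for uplink cloud radio access networks," arXiv:2001.00607, 2020.

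[10] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[11] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," in *Proc. Computational Complexity Conf.*, 2019.

[12] G. Harder and M. S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves," *Math. Ann.*, vol. 212, 1975.

[13] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "A joint typicality approach to compute–forward," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[14] T. Tao and V. Vu, "Inverse Littlewood–Offord theorems and the condition number of random discrete matrices," *Ann. of Math.*, vol. 169, 2009.

[15] H. Kesten, "A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions," *Math. Scand.*, vol. 25, 1969.
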